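# Worst-Case Mixing Times for Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning from one trajectory of a linear system often depend on its $\beta$-mixing coefficient. The usual bounds on this coefficient involve resolvent norms and Gramians, which can be arbitrarily large while the eigenvalues stay fixed. We ask how slowly a system with given eigenvalues can actually mix. We show that among Gaussian linear systems with a prescribed spectrum, the scalar autoregression is the slowest, simultaneously at every lag. We determine its mixing time up to constants for every spectrum: the price of non-normality is the peak group delay of the all-pass filter with the same poles. Over $n$-dimensional systems of spectral radius at most $\rho$, the worst-case mixing time is $\frac{1+\rho}{1-\rho}n+O(n^{1/3})$, with a limit profile that we compute in terms of the Airy kernel and the Tracy–Widom law. Along the way, we extend the extremal theorem of Pták and Young for contractions from the operator norm to all unitarily invariant norms.

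## 1 Introduction

Learning algorithms for control often see a single trajectory, and a common way to analyze them is to show that well-separated states are nearly independent. Tu and Recht [18] take this route in their study of Least-Squares Temporal Difference (LSTD) learning on the Linear Quadratic Regulator (LQR). For the system $X_{k+1}=AX_k+W_k$ with standard Gaussian noise and stationary covariance $P_\infty$, they prove that for any $r\in(\rho(A),1)$,
$$
\beta(k)\le \tfrac12\,\sup_{|z|=1}\|(zI-A/r)^{-1}\|\,\sqrt{\operatorname{Tr}(P_\infty)+\tfrac{n}{1-r^2}}\;\,r^k . \tag{1.1}
$$

The prefactor in (1.1) is not controlled by the eigenvalues. For $A=\begin{bmatrix}1/2&M\\0&1/2\end{bmatrix}$, the bound certifies mixing only after $\Omega(\log M)$ steps. Yet the transient that amplifies the initial state also amplifies the noise that hides it. This suggests a question: if only the eigenvalues of $A$ are known, how slowly can the system mix, and which system is the slowest?

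In this paper we answer both parts. The slowest system with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_n|$ is the one driven by a single noise source, and systems with identity noise covariance come arbitrarily close to it. Up to constants depending only on the accuracy, its mixing time is
$$
\underbrace{\max_{\theta}\sum_{j=1}^n\frac{1-|\lambda_j|^2}{|e^{i\theta}-\lambda_j|^2}}_{\tau}\;+\;\underbrace{\max_{j}\frac{\log(2j)}{1-|\lambda_j|}}_{\ell}. \tag{1.2}
$$
The term $\ell$ accounts for normal matrices. The term $\tau$ is the peak group delay of the all-pass filter with poles $\lambda_j$, and it depends on their arguments as well as their moduli. When $\tau\gg\ell$, the slowest system mixes abruptly at time $(1+o(1))\tau$. If only the spectral radius is prescribed, we find the exact limit profile of the worst case.

Our analysis rests on a matrix inequality, which may be useful elsewhere, and on a Schur-convexity property of the total variation distance between Gaussians. We close by applying it to the feature covariance matrix of LSTD.

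### 1.1 Related Work

Geometric mixing of stable autoregressions is classical [9], and (1.1) is a quantitative version. Some learning problems can be analyzed without mixing [7, 13]; our subject is the mixing coefficient itself. Cutoff for linear processes has been studied for a fixed system in the small-noise limit [1], whereas we take the worst case over systems.

The closest earlier work is in operator theory. Pták, Sz.-Nagy and Young showed that among contractions with prescribed eigenvalues, a compressed shift maximizes the operator norm of $f(T)$; see [12]. Szehr, Reeb and Wolf [15] used model-space methods to obtain spectral convergence bounds for finite Markov chains and for powers of contractions. After whitening the state, these results already imply some bound on $\beta(k)$ in terms of the spectrum. However, $\beta(k)$ depends on all singular values of $T^k$, and passing through the operator norm can lose a factor $\sqrt n$. That route identifies neither the slowest system nor the limit profile. To our knowledge, the extension to all singular values and the two-sided estimate (1.2) are new.

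Airy asymptotics for the coefficients of a power of one Blaschke factor are due to Szehr and Zarouf [16] and to Borichev, Fouchet and Zarouf [2]. We need them along arbitrary near-extremal sequences of spectra. The determinant attached to our slowest system is known in integrable probability [3, 6], as we explain in Section 4.2. A Tracy–Widom cutoff profile was found for the exclusion process by Bufetov and Nejjar [4].

## 2 A Singular Value Bound for Functions of Contractions

This section proves the matrix inequality behind our results. Let $\mathbb D$ be the open unit disk and $\mathbb T$ the unit circle. Write $\sigma(M)$ for the singular values of $M$ in decreasing order. For decreasing nonnegative vectors, $x\prec_w y$ means that $\sum_{i\le j}x_i\le\sum_{i\le j}y_i$ for all $j$. To a spectrum $\lambda\in\mathbb D^n$, listed with multiplicity and by decreasing modulus, we associate
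$$
b_j(z):=\frac{z-\lambda_j}{1-\bar\lambda_jz},\qquad B(z):=\prod_{j=1}^nb_j(z)=\sum_{t\ge0}\widehat B(t)z^t .
$$

Let $H^2(\mathbb C^m)$ be the Hardy space of $\mathbb C^m$-valued functions. A rational $m\times m$ function $\Theta$ is *inner* if it has no poles in $\overline{\mathbb D}$ and is unitary on $\mathbb T$. Put $\mathcal K_\Theta:=H^2(\mathbb C^m)\ominus\Theta H^2(\mathbb C^m)$, and let $S_\Theta$ be the compression to $\mathcal K_\Theta$ of multiplication by $z$. Since $\Theta H^2(\mathbb C^m)$ is shift invariant, every polynomial $f$ satisfies
$$
\langle f(S_\Theta)g,g'\rangle=\langle fg,g'\rangle,\qquad g,g'\in\mathcal K_\Theta. \tag{2.1}
$$
We abbreviate $S:=S_B$. This operator acts on the $n$-dimensional space $\mathcal K_B$.

We use the Sz.-Nagy–Foias model theorem [14, Ch. VI] in the following form. *If $\|T\|\le1$, $T$ has spectrum $\lambda\in\mathbb D^n$, and $m=\operatorname{rank}(I-TT^*)$, then $T$ is unitarily equivalent to $S_\Theta$ for an $m\times m$ rational inner function with $\det\Theta=B$.* Up to a constant unitary factor, $\Theta$ is the characteristic function of $T$.

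**Theorem 2.1.** *Let $T\in\mathbb C^{n\times n}$ satisfy $\|T\|\le1$ and have spectrum $\lambda\in\mathbb D^n$. There are finitely many linear maps $R_r:\mathbb C^n\to\mathcal K_B$ such that, for every polynomial $f$,*
$$
f(T)=\sum_rR_r^*f(S)R_r,\qquad\sum_rR_r^*R_r=I,\qquad\sum_rR_rR_r^*=I. \tag{2.2}
$$
*Consequently $\sigma(f(T))\prec_w\sigma(f(S))$. Equivalently, $f(S)$ dominates $f(T)$ in every unitarily invariant norm.*

*Proof.* We may take $T=S_\Theta$. Let $E:=(\mathbb C^m)^{\otimes m}$, and for an $m\times m$ matrix $M$ let $M_a$ denote $M$ acting on the $a$-th factor. Consider the unit vector
$$
\omega:=\frac1{\sqrt{m!}}\sum_\pi\operatorname{sgn}(\pi)\,e_{\pi(1)}\otimes\dots\otimes e_{\pi(m)} .
$$
Two permutations that agree outside one position are equal, so $\omega^*M_a\omega=\operatorname{Tr}(M)/m$. Put $U_1:=I$ and $U_{a+1}:=U_a\Theta_a$. Then $U_{m+1}=\Theta^{\otimes m}$, and hence
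$$
U_{m+1}\omega=B\omega,\qquad\omega^*U_{m+1}=B\omega^*. \tag{2.3}
$$

Let $J$ index the standard basis of the $m-1$ factors other than $a$. Let $\iota_{a,J}:\mathbb C^m\to E$ place its argument in position $a$ and the basis vector $e_J$ in the other positions. The spaces $U_aH^2(E)$ decrease with $a$, and $U_aH^2(E)\ominus U_{a+1}H^2(E)=U_a\big(H^2(E)\ominus\Theta_aH^2(E)\big)$. We therefore have the orthogonal decomposition
$$
\mathcal K:=H^2(E)\ominus U_{m+1}H^2(E)=\bigoplus_{a,J}U_a\iota_{a,J}\mathcal K_\Theta .
$$
Thus the isometries $V_{a,J}:=U_a\iota_{a,J}:\mathcal K_\Theta\to\mathcal K$ satisfy $\sum V_{a,J}V_{a,J}^*=I$.

By the second identity in (2.3), the map $\Omega:g\mapsto g\omega$ is an isometry from $\mathcal K_B$ into $\mathcal K$. By the first, $\omega^*u\in\mathcal K_B$ for all $u\in\mathcal K$, so $\Omega^*u=\omega^*u$. Define $R_{a,J}:=\Omega^*V_{a,J}$. Then $\sum R_{a,J}R_{a,J}^*=\Omega^*\Omega=I$.

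Now fix $g,g'\in\mathcal K_\Theta$ and $z\in\mathbb T$, and set $M=g(z)g'(z)^*$. The unitary $U_a(z)$ commutes with $M_a$, so
$$
\sum_J(R_{a,J}g)(z)\,\overline{(R_{a,J}g')(z)}=\omega^*U_a(z)M_aU_a(z)^*\omega=\frac{g'(z)^*g(z)}m .
$$
Sum over $a$, multiply by $f(z)$, and integrate over $\mathbb T$. By (2.1), this gives the first identity in (2.2). Taking $f=1$ gives the second.

Finally, let $u_i,v_i$ be left and right singular vectors of $f(T)$, and let $p_j,q_j$ be those of $f(S)$. By (2.2) and the AM–GM inequality,
$$
\sigma_i(f(T))=u_i^*f(T)v_i\le\sum_jD_{ij}\,\sigma_j(f(S)),\qquad D_{ij}:=\frac12\sum_r\big(|p_j^*R_ru_i|^2+|q_j^*R_rv_i|^2\big).
$$
The last two identities in (2.2) make $D$ doubly stochastic, which proves the majorization. ∎

We will compute with $S^k$ through a standard Hankel representation.

**Lemma 2.2.** *For $k\ge0$, the nonzero singular values of $S^k$ are those of $H_k:=[\widehat B(k+1+i+j)]_{i,j\ge0}$. In particular, $\|S^k\|_F^2=\sum_{l\ge1}l\,|\widehat B(k+l)|^2$.*

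*Proof.* Let $\Pi_-$ project onto the negative powers of $z$. The projection of $H^2$ onto $\mathcal K_B$ is $g\mapsto B\,\Pi_-(\bar Bg)$. Hence $g\mapsto B\,\Pi_-(\bar Bz^kg)$ equals $S^k$ on $\mathcal K_B$, and it vanishes on $BH^2$. After removing the unimodular outer factor $B$, its matrix in the bases $(z^j)$ and $(z^{-i-1})$ is $\overline{H_k}$. ∎

## 3 Slowest-Mixing Linear Dynamical Systems

We now translate Theorem 2.1 into a statement about mixing. Consider
$$
X_{k+1}=AX_k+W_k,\qquad X_0=0,\qquad W_k\overset{\text{i.i.d.}}\sim\mathcal N(0,\Sigma), \tag{3.1}
$$
with $A\in\mathbb R^{n\times n}$ and $\rho(A)<1$. The law of $X_k$ is $\nu_k=\mathcal N(0,P_k)$, where $P_k:=\sum_{t<k}A^t\Sigma(A^t)^{\mathsf T}$. We call $(A,\Sigma)$ a *system* if $P_\infty\succ0$. With total variation normalized to lie in $[0,1]$, its mixing coefficient is
$$
\beta(k):=\sup_{t\ge0}\ \mathbb E_{x\sim\nu_t}\big\|\mathbb P(X_k\in\cdot\mid X_0=x)-\nu_\infty\big\|_{\rm tv}.
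$$
The supremum is approached as $t\to\infty$ (Proposition 3.2), so this agrees with the definition in [18], where $t\ge1$.

The whitened matrix $T:=P_\infty^{-1/2}AP_\infty^{1/2}$ satisfies
$$
I-T^k(T^k)^{\mathsf T}=P_\infty^{-1/2}P_kP_\infty^{-1/2}. \tag{3.2}
$$
It is therefore a contraction with the same spectrum as $A$. For $\sigma\in[0,1]^n$, define
$$
\mathsf d(\sigma):=\Big\|\bigotimes_{i=1}^n\mathcal N\Big(0,\begin{bmatrix}1&\sigma_i\\\sigma_i&1\end{bmatrix}\Big)-\mathcal N(0,I_{2n})\Big\|_{\rm tv},\qquad\beta_\lambda(k):=\mathsf d(\sigma(S^k)).
$$

**Theorem 3.1.** *Let $\lambda\in\mathbb D^n$ be closed under conjugation.*

*(a) Every system with spectrum $\lambda$ satisfies, for all $k\ge1$,*
$$
\mathsf d(|\lambda_1|^k,\dots,|\lambda_n|^k)\le\beta(k)\le\beta_\lambda(k),\qquad\frac{\det P_k}{\det P_\infty}\ge\det(I-S^kS^{*k}).
$$
*The first inequality is an equality if $A$ is normal and $\Sigma=I$. The other two are equalities if $\Sigma$ has rank one.*

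*(b) For every $M>1$ there is a system with spectrum $\lambda$, $\Sigma=I$ and $\|A\|\le M$ such that $\sigma_j(T^k)\ge\sqrt{1-M^{-2}}\,\sigma_j(S^k)$ for all $j,k$. In particular, all bounds in (a) are sharp within the class $\Sigma=I$.*

A rank-one system exists for each such $\lambda$: take the companion form of the scalar autoregression of order $n$ with characteristic roots $\lambda$. The determinant ratio equals $e^{-2\mathcal I}$, where $\mathcal I$ is the stationary mutual information between states $k$ steps apart. So the scalar autoregression also retains the most information at every lag.

The proof needs two facts about Gaussians.

**Proposition 3.2.** *Every system satisfies $\beta(k)=\mathsf d(\sigma(T^k))$, and the supremum defining $\beta(k)$ is the limit as $t\to\infty$.*

*Proof.* If $P_k$ is singular, both sides equal one. Otherwise let $p_k,p_\infty$ be the densities of $\nu_k,\nu_\infty$, and set
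$$
G(x):=1-\|\mathcal N(A^kx,P_k)-\nu_\infty\|_{\rm tv}=\int\min\{p_k(y-A^kx),p_\infty(y)\}\,dy .
$$
The integrand is jointly log-concave, so $G$ is log-concave by Prékopa's theorem. It is also even, bounded and continuous. Since $P_t$ increases with $t$, Anderson's inequality shows that $\mathbb E_{\nu_t}G$ decreases to $\mathbb E_{\nu_\infty}G$.

Hence $\beta(k)$ is the distance between $\nu_\infty\otimes\nu_\infty$ and the stationary law of two states $k$ steps apart. After whitening, these states have cross-covariance $T^k$. A singular value decomposition completes the proof. ∎

**Lemma 3.3.** *Let $\sigma,\sigma'\in[0,1]^n$ be decreasing vectors.*

*(i) $1-e^{-\|\sigma\|_2^2/8}\le\mathsf d(\sigma)\le\|\sigma\|_2$ and $(1-\mathsf d(\sigma))^4\le\frac{16}9(1-\sigma_1^2)$.*

*(ii) If $\sigma_1<1$ and $\xi_i,\zeta_i$ are independent standard Gaussians, then*
$$
\mathsf d(\sigma)=\mathbb E(1-e^{-Z})_+,\qquad Z:=-\tfrac12\sum_i\log(1-\sigma_i^2)+\sum_i\sigma_i\xi_i\zeta_i. \tag{3.3}
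$$

*(iii) If $\sigma\prec_w\sigma'$, then $\mathsf d(\sigma)\le\mathsf d(\sigma')$.*

The proof is in Appendix A. The function $x\mapsto(1-e^{-x})_+$ is Lipschitz, so (3.3) extends $\mathsf d$ continuously to all $\sigma\in\ell^2$ with entries in $[0,1)$. Parts (i) and (iii) extend by truncation.

*Proof of Theorem 3.1.* (a) Weyl's inequalities and Theorem 2.1 give $(|\lambda_j|^k)_j\prec_w\sigma(T^k)\prec_w\sigma(S^k)$. The bounds on $\beta(k)$ follow from Proposition 3.2 and Lemma 3.3(iii). The determinant bound follows from (3.2), because $-\log(1-s^2)$ is increasing and convex.

If $A$ is normal and $\Sigma=I$, then $T=A$. If $\Sigma$ has rank one, so does $I-TT^{\mathsf T}$, and the model theorem makes $T$ unitarily equivalent to $S$.

(b) Whiten a rank-one system to obtain a system $(S_0,bb^{\mathsf T})$ with stationary covariance $I$. Define
$$
\Sigma_M:=\sum_{a\ge0}M^{-2a}S_0^abb^{\mathsf T}(S_0^a)^{\mathsf T}\succ0 .
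$$
Since $S_0\Sigma_MS_0^{\mathsf T}\preceq M^2\Sigma_M$, the matrix $A:=\Sigma_M^{-1/2}S_0\Sigma_M^{1/2}$ has norm at most $M$. The systems $(A,I)$ and $(S_0,\Sigma_M)$ differ by a change of coordinates, which leaves $\sigma(T^k)$ unchanged by (3.2).

The stationary covariance of $(S_0,\Sigma_M)$ is $P=\sum_aM^{-2a}S_0^a(S_0^a)^{\mathsf T}$, so $I\preceq P\preceq(1-M^{-2})^{-1}I$. Therefore $\sigma_j(P^{-1/2}S_0^kP^{1/2})\ge\sqrt{1-M^{-2}}\,\sigma_j(S^k)$. Sharpness follows as $M\to\infty$, using Lemma 3.3(ii) if $\|S^k\|<1$ and Lemma 3.3(i) if $\|S^k\|=1$. ∎

## 4 Worst-Case Mixing Times

By Theorem 3.1, the worst-case mixing time for the spectrum $\lambda$ is
$$
t_\lambda(\varepsilon):=\min\{k\ge1:\beta_\lambda(k)\le\varepsilon\}.
$$
Note that $\beta_\lambda$ is nonincreasing, since $S$ is a contraction. We first estimate $t_\lambda$ for every spectrum, and then optimize over spectra.

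### 4.1 Prescribed eigenvalues

Define the group delay
$$
q(\theta):=\frac{d}{d\theta}\arg B(e^{i\theta})=\sum_j\frac{1-|\lambda_j|^2}{|e^{i\theta}-\lambda_j|^2},
$$
and let $\tau=\max q$ and $\ell$ be as in (1.2). The mean of $q$ is $n$, so $\tau\ge n$.

**Theorem 4.1.** *Let $\varepsilon\in(0,1)$ and $\alpha\in(0,1]$.*

*(a) We have*
$$
t_\lambda(\varepsilon)\le\Big\lceil(1+2\alpha)\tau+\frac{8\ell}\alpha\log_2\frac2{\alpha\varepsilon}\Big\rceil .
$$

*(b) If $k\le(1-\alpha)\tau$, then*
$$
\beta_\lambda(k)\ge1-\Big(\frac{45}{\alpha^2(1-|\lambda_1|)\tau}\Big)^{1/4}.
$$

*(c) There are positive constants $c_\varepsilon,C_\varepsilon$, depending only on $\varepsilon$, such that*
$$
c_\varepsilon(\tau+\ell)\le t_\lambda(\varepsilon)\le C_\varepsilon(\tau+\ell).
$$

We make two remarks before the proof. First, $(1-|\lambda_1|)\tau\ge(\tau/\ell)\log2$. Along any sequence of spectra with $\tau/\ell\to\infty$, parts (a) and (b) therefore give $t_\lambda(\varepsilon)/\tau\to1$ for every $\varepsilon$.

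Second, the arguments of the eigenvalues matter. If all eigenvalues equal $\rho$, then $\tau=n\frac{1+\rho}{1-\rho}$. If they are equally spaced on the circle of radius $\rho$, then $\tau=n\frac{1+\rho^n}{1-\rho^n}$. For $\rho=0.9$, the worst-case mixing times are asymptotic to $19n$ and $n$, respectively. The normal systems with these two spectra have identical mixing coefficients and mix in $O(\log n)$ steps.

The proof rests on an upper and a lower bound for $S^k$. For the upper bound, we extend $z^k\bar B$ into the disk so that it is holomorphic away from the eigenvalues, in the spirit of Dyn'kin's pseudoanalytic extensions [5].

**Lemma 4.2.** *If $\alpha\in(0,1]$ and $\Delta:=k-(1+2\alpha)\tau\ge0$, then*
$$
\|S^k\|_F^2\le\frac2{\alpha^2}\sum_{j=1}^n\exp\Big(-\frac\alpha4(1-|\lambda_j|)\Delta\Big).
$$

*Proof.* Let $\psi(w):=\bar w\min\{|w|^{-2},1+\alpha\}$ and $F(z):=z^k\prod_j\psi(b_j(z))$. Then $F$ is Lipschitz on $\overline{\mathbb D}$ and equals $z^k\bar B$ on $\mathbb T$. Let $\mu$ be area measure divided by $\pi$. Green's formula gives, for $l\ge1$,
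$$
\overline{\widehat B(k+l)}=\frac1{2\pi i}\oint_{\mathbb T}F(z)z^{l-1}dz=\int_{\mathbb D}\bar\partial F\;z^{l-1}\,d\mu .
$$
The functions $\sqrt l\,\bar z^{\,l-1}$ are orthonormal in $L^2(\mathbb D,\mu)$. By Bessel's inequality and Lemma 2.2,
$$
\|S^k\|_F^2\le\int_{\mathbb D}|\bar\partial F|^2d\mu. \tag{4.1}
$$

Put $u:=1-|z|^2$, $y_j:=1-|b_j|^2=u|b_j'|$, and $Y:=\sum_jy_j$. The function $\sum_j|b_j'|$ is subharmonic with boundary values $q$, so $Y\le\tau u$. For $|w|\le1$ we also have
$$
|\psi(w)|^2\le\min\{|w|^{-2},1+\alpha\}\le1+(1+\alpha)(1-|w|^2).
$$
Hence $|\psi(b_j)|^2\le e^{(1+\alpha)y_j}$.

Let $D_j:=\{|b_j|^2<1/(1+\alpha)\}$. Almost everywhere, $\bar\partial(\psi\circ b_j)=(1+\alpha)\overline{b_j'}\,\mathbf 1_{D_j}$. The product rule and Cauchy–Schwarz, followed by $Y\le e^{\alpha Y}/(e\alpha)$, yield
$$
|\bar\partial F|^2\le4e^{-ku}e^{(1+\alpha)Y}\,Y\sum_j\frac{|b_j'|^2}{y_j}\mathbf 1_{D_j}\le\frac4{e\alpha}e^{-\Delta u}\sum_j\frac{|b_j'|^2}{y_j}\mathbf 1_{D_j}.
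$$
On $D_j$ we have $y_j\ge\alpha/2$ and $|b_j'|\le2/(1-|\lambda_j|)$, so $u\ge\alpha(1-|\lambda_j|)/4$. The substitution $w=b_j(z)$ gives
$$
\int_{D_j}\frac{|b_j'|^2}{y_j}\,d\mu=\log(1+1/\alpha)\le1/\alpha .
$$
Inserting these estimates in (4.1) proves the claim. ∎

For the lower bound, we send a wave packet through the all-pass filter at the frequency where it is delayed most.

**Lemma 4.3.** *If $\alpha\in(0,1]$ and $k\le(1-\alpha)\tau$, then $1-\|S^k\|^2\le\dfrac{8\pi}{\alpha^2(1-|\lambda_1|)\tau}$.*

*Proof.* Let $q(\theta_0)=\tau$, $z_0=e^{i\theta_0}$ and $r=|\lambda_1|$. For $z=e^{i\theta}$ we have $|z-\lambda_j|\le|z_0-\lambda_j|\big(1+\frac{|z-z_0|}{1-r}\big)$, and so
$$
0\le\tau-q(\theta)\le\frac{2\tau|z-z_0|}{1-r}.
$$
Set $x:=\sqrt{2\pi\tau/(1-r)}$ and $w:=\lfloor x\rfloor$. Let $g$ be the unit vector in $L^2(\mathbb T)$ proportional to
$$
\sum_{l=1}^w\sin\Big(\frac{\pi l}{w+1}\Big)(z/z_0)^{-l}.
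$$
The sine vector is the lowest eigenvector of the discrete Dirichlet Laplacian, so $\|(z-z_0)g\|=2\sin\frac\pi{2(w+1)}\le\pi/x$.

With $\mathsf D:=-i\,d/d\theta$, we have $\mathsf DB=qB$ and $\|\mathsf Dg\|\le w$. Therefore
$$
\|(\mathsf D-\tau)(Bg)\|\le\frac{2\pi\tau}{(1-r)x}+w\le2x .
$$
By Parseval's identity, $\sum_{t<k}|\widehat{Bg}(t)|^2\le4x^2/(\alpha\tau)^2$. The remaining coefficients $(\widehat{Bg}(k+i))_{i\ge0}$ form the image under $H_k$ of the unit vector $(\widehat g(-j-1))_{j\ge0}$. Since $\|Bg\|=1$, we get $\|H_k\|^2\ge1-4x^2/(\alpha\tau)^2$. Lemma 2.2 finishes the proof. ∎

*Proof of Theorem 4.1.* (a) Let $k$ be the stated integer and $x:=2\log_2(2/(\alpha\varepsilon))\ge2$. Then $\Delta\ge4x\ell/\alpha$, and Lemma 4.2 gives
$$
\|S^k\|_F^2\le\frac2{\alpha^2}\sum_j(2j)^{-x}\le\frac4{\alpha^2}2^{-x}=\varepsilon^2. \tag{4.2}
$$
Now apply Lemma 3.3(i).

(b) Combine Lemmas 4.3 and 3.3(i), noting that $128\pi/9<45$.

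(c) The upper bound is (a) with $\alpha=1$. For the lower bound, let $k_0=t_\lambda(\varepsilon)$. Lemma 3.3(i) gives
$$
\|S^{k_0}\|_F^2\le8\log\tfrac1{1-\varepsilon},\qquad\|S^{k_0}\|^2\le1-\tfrac9{16}(1-\varepsilon)^4.
$$
Hence $\|S^k\|_F^2\le1/2$ for $k=mk_0$, where the integer $m$ depends only on $\varepsilon$. It suffices to show $\tau+\ell=O(k)$.

Since $\sum_t|\widehat B(t)|^2=1$, Lemma 2.2 gives $n=\|S^0\|_F^2\le k+\|S^k\|_F^2$. Thus $k\ge n$. Next, Schur's inequality gives $j|\lambda_j|^{2k}\le1/2$. If $|\lambda_j|\ge1/2$, it follows that $\log(2j)\le4k(1-|\lambda_j|)$. If $|\lambda_j|<1/2$, the same inequality holds because $\log(2j)\le n\le k$. So $\ell\le4k$.

Finally, either $\tau<2k$, or Lemma 4.3 applies with $\alpha=1/2$. In the latter case $\tau\le64\pi/(1-|\lambda_1|)\le64\pi\ell/\log2$. ∎

The upper bound does not require Gaussian noise.

**Corollary 4.4.** *In (3.1), let the $W_k$ instead be i.i.d. with mean zero, covariance $I$, and a positive $C^1$ density whose Fisher information matrix is at most $JI$. Then $\beta(k)\le\sqrt{2J}\,\|S^k\|_F$. In particular, the bound in Theorem 4.1(a), with $\varepsilon/\sqrt{2J}$ in place of $\varepsilon$, bounds the $\varepsilon$-mixing time.*

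*Proof.* Here $\nu_k$ denotes the law of $X_k$, whose covariance is still $P_k$. The Cramér–Rao inequality gives $J\ge1$, so we may assume $\|S^k\|_F^2\le1/2$.

Let $\mathcal C:=[A^{k-1},\dots,A,I]$. Changing the initial state from $x'$ to $x$ has the same effect on $X_k$ as shifting $(W_0,\dots,W_{k-1})$ by $y:=\mathcal C^{\mathsf T}P_k^{-1}A^k(x-x')$. If $p$ is the joint density of the noise, this shift changes its law in total variation by at most $\frac12\mathbb E|\langle\nabla\log p,y\rangle|\le\frac12\sqrt J\|y\|$.

Average over independent $x\sim\nu_t$ and $x'\sim\nu_\infty$. With $\sigma=\sigma(T^k)$, equation (3.2) and Theorem 2.1 give
$$
\mathbb E\|y\|^2\le2\operatorname{Tr}\big(P_k^{-1}(P_\infty-P_k)\big)=2\sum_i\frac{\sigma_i^2}{1-\sigma_i^2}\le4\|S^k\|_F^2 .
$$
Convexity of total variation gives the first claim, and (4.2) gives the second. ∎

### 4.2 Prescribed spectral radius

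We now suppose that only a bound $\rho(A)\le\rho$ is known. Let $\mathsf A_s$ be the operator on $L^2(0,\infty)$ with kernel $\operatorname{Ai}(s+x+y)$, and let $a(s)=(a_i(s))_{i\ge1}$ be its singular values. They are square summable and lie in $[0,1)$. The product $F_2(s)=\prod_i(1-a_i(s)^2)$ is the GUE Tracy–Widom distribution function [17].

**Theorem 4.5.** *Fix $\rho\in(0,1)$ and $s\in\mathbb R$. Define*
$$
v:=\frac{1+\rho}{1-\rho},\qquad h_n:=\frac{(\rho(1+\rho)n)^{1/3}}{1-\rho},\qquad k_n:=\lfloor vn+sh_n\rfloor .
$$
*With extrema taken over all $A\in\mathbb R^{n\times n}$ with $\rho(A)\le\rho$, and with $\Sigma=I$,*
$$
\lim_{n\to\infty}\ \sup_A\beta(k_n)=\mathbb E\Big(1-\sqrt{F_2(s)}\,e^{-\sum_ia_i(s)\xi_i\zeta_i}\Big)_+,\qquad\lim_{n\to\infty}\ \inf_A\frac{\det P_{k_n}}{\det P_\infty}=F_2(s).
$$

The first limit is $\mathsf d(a(s))$. Since $\|a(s)\|_2^2=\int_s^\infty(x-s)\operatorname{Ai}(x)^2dx$, Lemma 3.3(i) shows that it tends to one as $s\to-\infty$ and to zero as $s\to\infty$. The worst-case mixing time is thus $vn+O(n^{1/3})$ for fixed $\rho$ and $\varepsilon$.

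Large matrices are not needed to produce this delay. By Theorem 3.1(b) and Lemma 4.7 below, for any fixed $M>1$ there are systems with $\|A\|\le M$ and
$$
\liminf_n\beta(k_n)\ge1-\exp\big(-(1-M^{-2})\|a(s)\|_2^2/8\big).
$$
These systems also have mixing time $vn+O(n^{1/3})$.

An exact identity explains why $F_2$ appears. It restates, in terms of Gramians, a known formula for Schur measures [3, 6].

**Proposition 4.6.** *Let $\lambda\in[0,1)^n$. Place independent weights on $\{1,\dots,n\}^2$ with $\mathbb P(w_{ij}=m)=(1-\lambda_i\lambda_j)(\lambda_i\lambda_j)^m$ for $m\ge0$. Let $G$ be the largest total weight of an up-right path from $(1,1)$ to $(n,n)$. Then, over systems with spectrum $\lambda$,*
$$
\min\frac{\det P_k}{\det P_\infty}=\mathbb P(G+n\le k).
$$

*Proof.* By Theorem 3.1, the rank-one companion system attains the minimum. By continuity, we may assume that the $\lambda_j$ are distinct. In a suitably scaled eigenbasis, $(P_k)_{ij}=\sum_{t<k}(\lambda_i\lambda_j)^t$.

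Cauchy–Binet and the bialternant formula for the Schur polynomials $s_\kappa$ [8] give
$$
\det P_k=\prod_{i<j}(\lambda_i-\lambda_j)^2\sum_{\kappa:\,\kappa_1\le k-n}s_\kappa(\lambda)^2 .
$$
By Cauchy's identity, the ratio equals $\prod_{i,j}(1-\lambda_i\lambda_j)\sum_{\kappa_1\le k-n}s_\kappa(\lambda)^2$. This is $\mathbb P(G\le k-n)$ by the RSK correspondence [6]. ∎

For the single spectrum $(\rho,\dots,\rho)$, convergence of this probability to $F_2$ is Johansson's theorem [6]. To prove Theorem 4.5, we need the individual singular values, and we must control all competing spectra.

**Lemma 4.7.** *Consider spectra of size $n\to\infty$ in $\{|z|\le\rho\}$ whose peak delays satisfy $\tau_n/n\to v$. Let $k=k(n)$ be integers with $(k-\tau_n)/h_n\to s'\in(-\infty,\infty]$. Then $\sigma(S^k)$, padded with zeros, converges in $\ell^2$ to $a(s')$, where $a(\infty):=0$.*

*Proof.* Write $\tau=\tau_n$ and $h=h_n$. Rotating the spectrum, or multiplying $B$ by a unimodular constant, changes $H_k$ only by diagonal unitaries. We may therefore assume $q(0)=\tau$ and $B(1)=1$.

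On $|w|\le\rho$, the function $(1-|w|^2)/|1-w|^2$ attains its maximum $v$ only at $w=\rho$. Since $q(0)/n\to v$, the empirical distribution of the eigenvalues converges to $\delta_\rho$. The formula
$$
q(\theta)=\sum_j\frac{1-|\lambda_j|^2}{(1-\lambda_je^{-i\theta})(1-\bar\lambda_je^{i\theta})}
$$
extends $q$ analytically to the strip $|\operatorname{Im}\theta|\le\frac12\log(1/\rho)$. On this strip, uniformly and with all derivatives,
$$
\frac{q(\theta)}n\longrightarrow\frac{1-\rho^2}{1-2\rho\cos\theta+\rho^2}=v-\frac{h^3}n\theta^2+O(\theta^4).
$$
We have $q'(0)=0$, and the limit has a unique, nondegenerate maximum on $[-\pi,\pi]$. Hence there is $c>0$ such that, for large $n$,
$$
q(\theta)-\tau\le-ch^3\theta^2\qquad(-\pi\le\theta\le\pi). \tag{4.3}
$$

Let $\chi(\theta):=\int_0^\theta(q-\tau)$, so that $B(e^{i\theta})=e^{i\tau\theta+i\chi(\theta)}$. Move the contour in the Fourier integral to $\operatorname{Im}\theta=-1/h$. For an integer $t$ and $x:=(t-\tau)/h$, we obtain
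$$
h\widehat B(t)=\frac1{2\pi}\int_{-\pi h}^{\pi h}\exp\Big(i\chi\big(\tfrac{u-i}h\big)-ix(u-i)\Big)du .
$$
The function $\chi$ is real on the real axis, and $\chi'''=O(h^3)$ on the strip. Taylor expansion at $u/h$ and (4.3) give
$$
\operatorname{Re}\Big[i\chi\big(\tfrac{u-i}h\big)\Big]=\frac{q(u/h)-\tau}h+O(1)\le-cu^2+O(1).
$$
So the integrand is bounded by $Ce^{-x-cu^2}$, and $|h\widehat B(t)|\le C'e^{-x}$ for every $t$.

Taylor expansion at zero gives $\chi(\zeta/h)\to-\zeta^3/3$ for each fixed complex $\zeta$. If $x\to x_0\in\mathbb R$, dominated convergence yields
$$
h\widehat B(t)\longrightarrow\frac1{2\pi}\int_{\mathbb R-i}e^{-i(\zeta^3/3+x_0\zeta)}d\zeta=\operatorname{Ai}(x_0).
$$

The matrix $H_k$ has the same nonzero singular values as the operator on $L^2(0,\infty)$ with kernel $h\widehat B(k+1+\lfloor hx\rfloor+\lfloor hy\rfloor)$. This kernel is bounded by $C''e^{-(k-\tau)/h}e^{-x-y}$. It converges pointwise to $\operatorname{Ai}(s'+x+y)$, or to zero if $s'=\infty$. The convergence therefore holds in Hilbert–Schmidt norm. Mirsky's inequality and Lemma 2.2 give the claim. ∎

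*Proof of Theorem 4.5.* Let $\Psi(\sigma)$ denote either $\mathsf d(\sigma)$ or $1-\prod_i(1-\sigma_i^2)$. Both are coordinatewise nondecreasing, and both are $\ell^2$-continuous at sequences with entries below one. By Theorem 3.1, we must show that $\sup_\lambda\Psi(\sigma(S^{k_n}))\to\Psi(a(s))$.

The spectrum $(\rho,\dots,\rho)$ has $\tau_n=vn$, so Lemma 4.7 gives the lower bound.

For the upper bound, take any sequence of admissible spectra. Since $\tau_n\le vn$, every subsequence has a further subsequence along which $\tau_n/n\to v'\le v$ and $(k_n-\tau_n)/h_n\to s'\in[s,\infty]$. If $v'<v$, Lemma 4.2 with a small fixed $\alpha$ gives $\|S^{k_n}\|_F\to0$, so $\Psi\to0$. If $v'=v$, Lemma 4.7 gives $\Psi\to\Psi(a(s'))$.

For finite $s'$, the operator $\mathsf A_{s'}$ is unitarily equivalent to the compression of $\mathsf A_s$ to $L^2((s'-s)/2,\infty)$. Hence $a_i(s')\le a_i(s)$ for all $i$, and in every case the limit is at most $\Psi(a(s))$. ∎

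### 4.3 Linear Quadratic Regulator

We return to the use of mixing in [18]. Let $A$ be the closed-loop matrix of a stabilizing policy, and let $\Sigma=I$. For a discount factor $\gamma$, LSTD uses the features $\phi(x)=\operatorname{svec}\big(xx^{\mathsf T}+\frac\gamma{1-\gamma}I\big)$, where svec is the isometric vectorization of symmetric matrices.

**Corollary 4.8.** *Fix $\delta\in(0,1)$ and set $a:=\lceil3\tau+8\ell\log_2(8N/\delta)\rceil$. If $N\ge Ca\,(n^2+\log(1/\delta))$ for a sufficiently large absolute constant $C$, then with probability at least $1-\delta$,*
$$
\frac1N\sum_{k=1}^N\phi(X_k)\phi(X_k)^{\mathsf T}\succeq\frac18\,\mathbb E_{\nu_\infty}[\phi\phi^{\mathsf T}].
$$

*Proof.* Theorems 3.1 and 4.1(a) give $\beta(a)\le\delta/(4N)$. Let $m:=\lfloor N/a\rfloor-1$. For $0\le j<a$, consider the block $(X_{j+a},\dots,X_{j+ma})$. Replacing its coordinates one at a time from the last shows that its law is within $m\beta(a)\le\delta/4$ of $\nu_\infty^{\otimes m}$.

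Gaussian hypercontractivity gives $\mathbb E\langle w,\phi\rangle^4\le81(\mathbb E\langle w,\phi\rangle^2)^2$ for all $w$. Under this condition, Oliveira [10, Theorem 1.1] shows that $m\ge C'(\dim\phi+\log(1/\delta))$ independent samples have empirical second moment at least $\frac12\mathbb E[\phi\phi^{\mathsf T}]$ with probability at least $1-\delta/4$.

Each block therefore fails this bound with probability at most $\delta/2$. By Markov's inequality, at least half of the blocks satisfy it with probability at least $1-\delta$. Summing over those blocks and using $am\ge N/2$ proves the claim. ∎

The corresponding requirement in [18, Lemma 4.5] grows with $\operatorname{Tr}(P_\infty)^2/\lambda_{\min}(P_\infty)^2$. This is $\Omega(M^4)$ for the example in the introduction, whereas our requirement depends only on the closed-loop poles. Since $\tau\ge n$, the bound in [18] can be smaller for well-conditioned systems.

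## 5 Conclusion

We identified the slowest-mixing Gaussian linear system with a given spectrum and expressed its mixing time through the peak group delay. Under a bound on the spectral radius alone, we computed the limit profile of the worst case. Two questions remain open here.

**The worst spectrum in fixed dimension.** Theorem 4.5 shows that $(\rho,\dots,\rho)$ is asymptotically worst throughout the cutoff window. We have not shown that it maximizes $\beta_\lambda(k)$ for every $n$ and $k$.

**Other noise distributions.** Corollary 4.4 is only an upper bound, and it assumes finite Fisher information. It would be useful to know the sharp behavior for noise with a discontinuous density, such as uniform noise.

## Appendix A: Proof of Lemma 3.3

Parts (i) and (ii) are standard; the representation of $Z$ goes back to Pinsker [11].

**(i)** The Hellinger affinity of the two measures is
$$
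\mathcal A=\prod_i(1-\sigma_i^2)^{1/4}(1-\sigma_i^2/4)^{-1/2},
$$
and $1-\mathcal A\le\mathsf d(\sigma)\le\sqrt{1-\mathcal A^2}$. Expanding logarithms shows that the $i$-th factor lies between $(1-\sigma_i^2)^{1/2}$ and $e^{-\sigma_i^2/8}$. The first factor is also at most $(4/3)^{1/2}(1-\sigma_1^2)^{1/4}$. The three inequalities follow.

**(ii)** After a rotation, the $i$-th correlated pair is $(\sqrt{1+\sigma_i}\,g_+,\sqrt{1-\sigma_i}\,g_-)$, with $g_\pm$ independent standard Gaussians. Its log-likelihood ratio against $\mathcal N(0,I_2)$ is
$$
-\tfrac12\log(1-\sigma_i^2)+\tfrac{\sigma_i}2(g_+^2-g_-^2).
$$
The variable $(g_+^2-g_-^2)/2$ has the law of $\xi_i\zeta_i$. The identity $\|P-Q\|_{\rm tv}=\mathbb E_P(1-dQ/dP)_+$ now gives (3.3).

**(iii)** We first compute the gradient of $\mathsf d$ on $(0,1)^n$. For $\operatorname{Re}u=1/2$,
$$
\mathcal L(u):=\mathbb Ee^{-uZ}=\prod_i(1-\sigma_i^2)^{u/2}(1-u^2\sigma_i^2)^{-1/2}.
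$$
Since $\int e^{ux}\min\{1,e^{-x}\}\,dx=1/(u(1-u))$, Fourier inversion gives
$$
1-\mathsf d(\sigma)=\frac1{2\pi i}\int_{\operatorname{Re}u=1/2}\frac{\mathcal L(u)}{u(1-u)}\,du .
$$
Direct differentiation shows that $\partial_{\sigma_i}\mathcal L=-u(1-u)\,\mathcal L\,G_{\sigma_i}$, where
$$
G_s(u):=\frac s2\Big[\frac1{(1-s)(1-us)}+\frac1{(1+s)(1+us)}\Big]=\int e^{-ux}g_s(x)\,dx,\qquad g_s(x):=\frac{e^{-|x|/s}}{2(1+s\operatorname{sgn}x)}.
$$
Both $\mathcal L$ and $G_{\sigma_i}$ are $O(1/|u|)$ on the line, locally uniformly in $\sigma$. We may therefore differentiate under the integral and invert the transform. With $p$ the density of $Z$, the result is
$$
\partial_i\mathsf d(\sigma)=(p*g_{\sigma_i})(0)=\int_0^\infty e^{-x/\sigma_i}\,\frac{p(x)+p(-x)+\sigma_i\big(p(x)-p(-x)\big)}{2(1-\sigma_i^2)}\,dx. \tag{A.1}
$$

Conditionally on the $\zeta_i$, the variable $Z$ is Gaussian with positive mean $-\frac12\sum_i\log(1-\sigma_i^2)$. Hence $p(x)\ge p(-x)$ for $x>0$. For a fixed $p$, the integrand in (A.1) is thus nonnegative and nondecreasing in $\sigma_i$. The same $p$ occurs for every $i$, so
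$$
\partial_1\mathsf d(\sigma)\ge\dots\ge\partial_n\mathsf d(\sigma)\ge0\qquad\text{whenever }\sigma_1\ge\dots\ge\sigma_n .
$$

Now let $\sigma\prec_w\sigma'$ be decreasing vectors in $(0,1)^n$. The segment between them consists of decreasing vectors. Along it, summation by parts gives $\sum_i\partial_i\mathsf d\cdot(\sigma_i'-\sigma_i)\ge0$. Hence $\mathsf d(\sigma)\le\mathsf d(\sigma')$.

Vectors in $[0,1)^n$ are handled by adding a small constant to every entry and using the continuity of (3.3). In the remaining case $\sigma_1'=1$, we have $\mathsf d(\sigma')=1$. ∎
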